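# A Sharp Network-Independent Dwell Time for Index-Free Proportional-Integral Distributed Optimization with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how long an undirected communication topology must be held for index-free proportional-integral (PI) distributed optimization to converge. The local costs are $C^2$ and $m$-strongly convex, the integrators sum to zero, and the recurring graphs are jointly connected. For arbitrary positive gradient, proportional and integral gains $k_G,k_P,k_I$, the shortest dwell time which works for all networks is**

$$\frac{1}{k_Gm}\left[W\!\left(\frac{k_I}{k_Pk_Gm}\right)+O(1)\right],$$

**where $W$ is the Lambert function and $O(1)$ is bounded by an absolute constant. Neither the number of agents, the graphs, nor an upper bound on curvature enters. Without the proportional term, the required dwell time grows logarithmically with the number of agents. For a sufficiently large integral gain, any sufficient *average* dwell time grows at least quadratically.**

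## I. Introduction

In PI distributed optimization, each agent descends its own cost while proportional and integral feedback removes the disagreement with its neighbors [1]. Droge and Egerstedt [2] gave an index-free form of the method, in which an agent stores a single integrator. Their Theorem 3 asserts convergence for connected switching topologies, with no condition on the gains, provided that the topology is repeatedly held for some positive time. As Section V shows, this can fail with three agents. The question asked here is how long the topology really has to be held, and whether a larger network must wait longer.

The existing guarantees follow two approaches. The first restricts the gains so that one Lyapunov function serves all graphs. Kia, Cortés and Martínez [3] require a proportional gain which is large in terms of the algebraic connectivity and the curvature of the costs. Li, Chesi and Hong [4] allow uniformly jointly connected graphs, but require the product of coupling gain and degree to be small. Both works also cover balanced digraphs, which are not treated here.

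The second approach leaves the gains free and slows the switching. On a fixed connected graph there is a Lyapunov function containing the pseudoinverse of the Laplacian [3]. Weighing its jumps against its decay gives an average dwell time [5]. That time grows with the network, since a large network can converge very slowly.

The contribution of this paper is to show that the agents need not wait for the network to converge. For strongly convex $C^2$ costs and any positive gains, one dwell time works for all undirected networks whose recurring graphs are jointly connected. Its value is found up to an absolute multiple of the local time constant $1/(k_Gm)$. The average dwell-time approach cannot give this result: when $k_I\ge5e^5k_Pk_Gm$, no average dwell time of order less than $N^2$ suffices for $N$ agents.

Section II sets up the problem. Section III proves convergence, and Section IV proves the matching lower bounds. Section V works out the three-agent example, and Section VI concludes.

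## II. Background

This section states the assumptions and puts the dynamics in a normalized form.

### A. Problem Formulation

There are $N$ agents, and agent $i$ knows only its cost $f_i:\mathbb R^n\to\mathbb R$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $\nabla^2f_i\succeq mI$ for some $m>0$.*

Let $x^*$ minimize $\sum_if_i$. With $\mathcal N_i(t)$ denoting the neighbors of agent $i$, the index-free dynamics of [2] are

$$\dot x_i=-k_G\nabla f_i(x_i)-k_P\sum_{j\in\mathcal N_i}(x_i-x_j)-\nu_i,\qquad \dot\nu_i=k_I\sum_{j\in\mathcal N_i}(x_i-x_j),\tag{1}$$

where $k_G,k_I>0$ and $k_P\ge0$.

**Assumption 2.** *$\sum_i\nu_i(0)=0$.*

### B. Switching Topologies

The graph is simple, undirected and piecewise constant in time. It has *dwell time* $\tau$ if it is held for at least $\tau$ after time zero and after each switch.

**Assumption 3.** *The union of the graphs which occur at arbitrarily large times is connected.*

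The individual graphs may be disconnected, and no bound is placed on the time between their occurrences.

### C. Normalized Dynamics

Stack the $x_i$ into $z$, and write $f(z)=\sum_if_i(x_i)$, $z^*=\mathbf 1\otimes x^*$ and $\mathbb L=L\otimes I_n$, where $L$ is the current Laplacian. Define

$$\alpha=k_Gm,\qquad\epsilon=\frac{k_P\alpha}{k_I},\qquad A=\frac{k_I}{\alpha^2}\mathbb L,\qquad y=z-z^*,\qquad p=\frac{\nu+k_G\nabla f(z^*)}{\alpha}.$$

With time measured in units of $1/\alpha$, (1) becomes

$$\dot y=-\nabla\phi(y)-\epsilon Ay-p,\qquad\dot p=Ay.\tag{2}$$

Here $\phi(y)=[f(z^*+y)-f(z^*)-\nabla f(z^*)^Ty]/m$ is $1$-strongly convex, with minimum $\phi(0)=0$. Also, $\sum_ip_i\equiv0$. All proofs use normalized time.

Let $\ell(y,p)=\phi(y)+p^Ty$ and $q(p)=\min_y\ell(y,p)$, with minimizer $\hat y(p)=\nabla q(p)$. Strong convexity gives

$$\tfrac12|y-\hat y(p)|^2\le\ell(y,p)-q(p)\le\tfrac12|\nabla\phi(y)+p|^2.\tag{3}$$

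Progress will be measured by the sum of the primal and dual gaps,

$$V(y,p)=\ell(y,p)-2q(p),$$

a potential used for multiplier methods in [6]. It does not depend on the graph. It is positive definite and radially unbounded, because $V\ge\frac12|y-\hat y|^2+\frac12|\hat y|^2$ and $V\ge-q(p)\ge|p|-\max_{|y|\le1}\phi$.

Throughout, $W$ is the inverse of $t\mapsto te^t$ on $[0,\infty)$, with $W(\infty)=\infty$. The letter $C$ denotes absolute constants which may change from line to line.

## III. Convergence for Switching Topologies

The function $V$ can rise after a switch. This section shows that, for $\epsilon\le1$, it falls back below its starting value within a time that is independent of the graph. The case $\epsilon>1$ is simpler and is treated afterwards.

### A. Estimates for Static Topologies

Fix $A$ and an initial state $(y_0,p_0)$. Put $B=A^{1/2}$ and $p=p_0+B\mu$, with $\mu(0)=0$. Then $w=(y,\mu)$ follows the saddle flow

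$$\dot y=-\nabla_yJ,\qquad\dot\mu=\nabla_\mu J=By,\qquad J(y,\mu)=\ell(y,p_0+B\mu)+\tfrac\epsilon2|By|^2.\tag{4}$$

Write $J(t)=J(w(t))$ and $v=|\dot w|$. Differentiating along (4) gives

$$\dot J=|\dot\mu|^2-|\dot y|^2,\qquad\tfrac{d}{dt}v^2\le-2|\dot y|^2.\tag{5}$$

In particular, the speed is non-increasing and solutions exist for all time. Combinations of $J$ and $v^2$, used below, go back to Brayton and Moser [7].

The function $J$ is affine in $\mu$ and strongly convex in $y$. Hence any two states $w,w'$, with velocities given by (4), satisfy

$$J(w)-J(w')\ge\dot\mu^T(\mu-\mu')-\dot y'^T(y-y')+\tfrac12|y-y'|^2+\tfrac\epsilon2|\dot\mu-\dot\mu'|^2.\tag{6}$$

Adding (6) to its reverse shows that the distance between two solutions is non-increasing.

The solution $w$ will be compared with a slowly moving solution $\bar w$ of (4), started at

$$\bar y_0=\arg\min_y\Big\{\ell(y,p_0)+\tfrac{\epsilon+2}2|By|^2+\tfrac14|y-y_0|^2\Big\},\qquad\bar\mu_0=2B\bar y_0.$$

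This is an implicit Euler step: $\bar w(0)=w(0)+2\dot{\bar w}(0)$. Let $\rho=|\bar w(0)-w(0)|$. It depends continuously on $(y_0,p_0)$ and vanishes only at equilibria of (2). For all $t\ge0$,

$$|w-\bar w|\le\rho,\qquad|\dot{\bar w}|\le\rho/2,\qquad|w(t)-w(0)|\le(2+t/2)\rho.\tag{7}$$

Finally, set $V_0=V(y_0,p_0)$, $\Psi=J(\bar w(0))-\rho^2/8$ and $G=V_0+\Psi$.

**Lemma 1.** *$G\ge\rho^2/8$, and for all $t\ge0$,*

$$J(\bar w(t))\ge\Psi,\qquad\Psi-\rho v\le J(t)\le\Psi+\rho v+(1+t)\rho^2.\tag{8}$$

*Proof:* Write $\hat y_0=\hat y(p_0)$. By (3),

$$J(\bar w(0))\ge q(p_0)+\tfrac12|\bar y_0-\hat y_0|^2+\tfrac12|\bar\mu_0|^2,\qquad V_0\ge-q(p_0)+\tfrac12|y_0-\hat y_0|^2.$$

The sum of the right sides is at least $\rho^2/4$, which proves the first claim.

By (5), $J(\bar w)-\frac12|\dot{\bar w}|^2$ is non-decreasing, and it starts at $\Psi$. Thus $J(\bar w)\ge\Psi$, and (6) with $w'=\bar w$ gives

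$$J(w)\ge J(\bar w)-\tfrac12|\dot{\bar y}|^2-\rho v\ge\Psi-\rho v.$$

The reverse of (6) gives $J(w)\le J(\bar w)+\rho v+\rho^2/2$. The upper bound follows because $|\frac d{dt}J(\bar w)|\le\rho^2/4$. ■

The speed $v$ may be far larger than $\rho$. The next lemma shows that it drops out of (8) after averaging in time. Let $\Delta=J(w)-J(\bar w)$.

**Lemma 2.** *If $h\ge0$ is Lipschitz on $[0,S]$, then*

$$\Big|\int_0^Sh\Delta\Big|\le\frac{\rho^2}2\Big(h(0)+\int_0^S(h+|h'|)\Big).\tag{9}$$

*If $k$ has a Lipschitz derivative and $k(0)=k(S)=0$, then*

$$\int_0^Sk\dot J\le\rho^2\|k\|_*,\qquad\|k\|_*:=|k'(0)|+\int_0^S(|k|+|k'|+|k''|).\tag{10}$$

*Proof:* Let $u_1=\frac12|\mu-\bar\mu|^2$ and $u_2=\frac12|y-\bar y|^2$, both of which lie in $[0,\rho^2/2]$. Inequality (6), its reverse, and (7) give

$$\dot u_1-\rho^2/2\le\Delta\le-\dot u_2+\rho^2/2.$$

Multiplying by $h$ and integrating by parts proves (9).

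Next, $\int k\dot J=\int k\frac d{dt}J(\bar w)-\int k'\Delta$. The first term is at most $\frac{\rho^2}4\int|k|$. For the second, apply (9) to the positive and negative parts of $k'$. ■

The main estimate says how quickly the speed comes down to the order of $\rho$. Its proof weights (6) by exponential kernels, in the manner of Zames and Falb [8].

**Lemma 3.** *For $T\ge4$, with $1/0=\infty$,*

$$v(T)^2\le C\Big(1+e^{-T}\min\Big\{\frac1{\epsilon T},\ \|A\|\Big\}\Big)\rho^2.\tag{11}$$

*Proof:* The first two steps assume $\epsilon>0$.

*Step 1: comparing the solution with its past.* For $s\le t$, define

$$M=\tfrac12|\mu(t)-\mu(s)|^2,\qquad Y=\tfrac12|y(t)-y(s)|^2,\qquad R=\tfrac12|\dot\mu(t)-\dot\mu(s)|^2.$$

Inequality (6) and its reverse read

$$J(t)-J(s)\ge\partial_tM+\partial_sY+Y+\epsilon R,$$

$$J(s)-J(t)\ge\partial_sM+\partial_tY+Y+\epsilon R.$$

Put $\Omega=e^{T/2}>2$ and

$$K=e^{t-\Omega(t-s)},\qquad P=\Omega M+(\Omega-1)Y,\qquad Q=\Omega Y+(\Omega-1)M.$$

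Multiply the first inequality by $\Omega K$, multiply the second by $(\Omega-1)K$, and add. Since $(\Omega-1)P-\Omega Q=-(2\Omega-1)Y$, the result is

$$K\,[J(t)-J(s)]\ge\partial_t(KP)+\partial_s(KQ)+(2\Omega-1)\epsilon KR.$$

Integrate over $0\le s\le t\le S$. Both $P$ and $Q$ vanish for $s=t$. By (7), the boundary term $\int_0^Se^{-(\Omega-1)t}Q(0,t)\,dt$ is at most $C\rho^2$. Therefore

$$\Omega\int_0^S(KM)(s,S)\,ds+\epsilon\Omega\int_0^S\!\!\int_0^tKR\,ds\,dt\le C\rho^2+I(S),\tag{12}$$

where $I(S)$ is the integral of $K[J(t)-J(s)]$. Writing $J(t)-J(s)=\int_s^t\dot J$ gives

$$I(S)=\frac1{\Omega(\Omega-1)}\int_0^S\beta(u)\psi(S-u)\dot J(u)\,du,$$

with $\beta(u)=e^u-e^{-(\Omega-1)u}$ and $\psi(r)=\max\{0,1-e^{-(\Omega-1)r}\}$.

*Step 2: averaging over $S$.* For real $j\in[0,T]$,

$$\int_j^{j+1}I(S)\,dS=\int_0^{j+1}k_j\dot J,\qquad k_j=\frac{\beta\chi_j}{\Omega(\Omega-1)},\qquad\chi_j(u)=\int_j^{j+1}\psi(S-u)\,dS.$$

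The function $\psi$ is Lipschitz and non-decreasing, with values in $[0,1]$. Hence $|\chi_j|\le1$, $|\chi_j'|\le1$ and $\int|\chi_j''|\le2$. On $[0,j+1]$, each of $\sup\beta$, $\int\beta$, $\int|\beta'|$, $\int|\beta''|$ and $\beta'(0)$ is at most $e^{j+1}+\Omega$. Thus $\|k_j\|_*\le C(e^j+\Omega)/\Omega^2\le C$.

Since $k_j$ vanishes at both endpoints, (10) bounds the average of $I$ by $C\rho^2$. Average (12) over $[j,j+1]$, first for $j=0,\dots,\lfloor T\rfloor$ and then for $j=T$. This yields

$$\Omega\int_0^T\!\!\int_0^tKM\le CT\rho^2,\qquad\Omega\int_0^T\!\!\int_0^tKR\le C\rho^2/\epsilon.\tag{13}$$

For $t\ge1$ and $d=1/\Omega$, integration by parts shows that

$$\frac{d^2}2\dot\mu(t)=\int_{t-d}^t\Big[\mu(t)-\mu(s)+(s-t+d)\big(\dot\mu(t)-\dot\mu(s)\big)\Big]ds.$$

By Cauchy–Schwarz, $|\dot\mu(t)|^2\le16\,\Omega\int_{t-d}^t(\Omega^2M+R)\,ds$. On this range $K\ge e^{t-1}$, so (13) gives

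$$\int_1^Te^t|\dot\mu|^2dt\le C(Te^T+1/\epsilon)\rho^2.\tag{14}$$

*Step 3: the speed at time $T$.* By (5), $\frac d{dt}(e^tv^2)\le e^t\dot J$ and $v^2=2|\dot\mu|^2-\dot J$.

Let $\chi$ be a translate of a fixed smooth non-increasing cutoff, with $\chi=1$ on $[0,T-1]$ and $\chi(T)=0$. Let $\theta$ be smooth, non-decreasing and zero on $[0,1]$. Multiply the differential inequality by $\theta\chi$ and integrate by parts. Because $v$ is non-increasing,

$$\theta(T-1)e^{T-1}v(T)^2\le\int_0^T\theta|\chi'|e^tv^2\le2\int_0^T\theta'\chi e^t|\dot\mu|^2+\int_0^T(\theta-\theta')\chi e^t\dot J.\tag{15}$$

First take a fixed $\theta$ with $\theta'=1$ on $[2,\infty)$. Then $\theta(T-1)\ge T/4$. By (10) and (14), the right side of (15) is at most $C(Te^T+1/\epsilon)\rho^2$. This proves the first bound in (11).

Next take a fixed $\theta$ with $\theta=1$ on $[2,\infty)$. By (7), $|\dot\mu|\le(\frac12+\|B\|)\rho$. Together with (10), this bounds the right side of (15) by $C(e^T+\|A\|)\rho^2$ for every $\epsilon\ge0$. This proves the second bound. ■

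### B. Descent over One Dwell Interval

Once the speed has come down, a bounded further time is enough for $V$ to recover. Let

$$H=\min\{W(1/\epsilon),\ \log(1+\|A\|)\}.$$

**Lemma 4.** *There is an absolute constant $C_0>0$ such that, for $0\le\epsilon\le1$ and all $t\ge H+C_0$,*

$$V(y(t),p(t))\le V_0-G/2.$$

*Proof:* Put $Z=v^2-J+\Psi$. By (5) and (8),

$$\dot Z\le-v^2,\qquad Z\le v^2+\rho v.$$

Lemma 3 gives $Z(H+4)\le C\rho^2$. Whenever $Z>\rho^2/32$, the second inequality forces $v\ge\rho/64$. Hence there is a time $T_1\in[H+4,H+C]$ such that

$$Z(t)\le\rho^2/32\le G/4\qquad\text{for all }t\ge T_1.\tag{16}$$

If $\epsilon=0$, then (3) gives $V\le|\dot y|^2-J\le Z-\Psi$. Since $-\Psi=V_0-G$, the claim follows.

Now let $0<\epsilon\le1$ and $\tilde p=p+\epsilon\dot p$. Then $\nabla\phi(y)+\tilde p=-\dot y$ and $\ell(y,\tilde p)=J+\frac\epsilon2|\dot\mu|^2$. By strong convexity, every $\zeta$ satisfies

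$$\ell(\zeta,p)+\epsilon\zeta^T\dot p=\ell(\zeta,\tilde p)\ge J+\tfrac\epsilon2|\dot\mu|^2+\dot y^T(y-\zeta)+\tfrac12|y-\zeta|^2.\tag{17}$$

Choosing $\zeta=\hat y(p)$ gives $q+\epsilon\dot q\ge J+\frac\epsilon2|\dot\mu|^2-\frac12|\dot y|^2$. Therefore the function $U=J-2q+\Psi$ satisfies

$$V\le U-\Psi,\qquad U+\epsilon\dot U\le(1-\epsilon)|\dot y|^2-J+\Psi\le Z.\tag{18}$$

To use (18), an initial bound on $U$ is needed. Fix $\zeta=y_0+b$, and integrate (17) over $[0,4]$ against $h(t)=\epsilon^{-1}e^{(t-4)/\epsilon}$. This weight has mass $1-e^{-4/\epsilon}\ge\frac12$. The left side becomes $\ell(\zeta,p(4))-e^{-4/\epsilon}\ell(\zeta,p_0)$, and $\ell(\zeta,p_0)\ge q(p_0)\ge-V_0=\Psi-G$.

For the right side, write $\xi=y-y_0$, so that $|\xi|\le4\rho$ by (7). Then

$$\int_0^4hJ\ge(1-e^{-4/\epsilon})\Psi-C\rho^2/\epsilon,$$

$$\int_0^4h\,\dot y^T(y-\zeta)=\int_0^4h\,\tfrac d{dt}\big(\tfrac12|\xi|^2-b^T\xi\big)\ge-C(\rho^2+\rho|b|)/\epsilon,$$

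$$\int_0^4\tfrac h2|y-\zeta|^2\ge\tfrac18|b|^2-8\rho^2.$$

The first bound uses (8) and (9), and the second uses integration by parts. Adding and minimizing over $b$ gives $q(p(4))\ge\Psi-C\epsilon^{-2}G$.

Lemma 3 at $T=4$ and (8) give $J(4)\le\Psi+CG/\epsilon$ and $Z(4)\le CG/\epsilon$. Thus $U(4)\le C\epsilon^{-2}G$. Since $Z$ is non-increasing, (18) preserves a bound of this form on $[4,\infty)$. By (16) and (18), for $r\ge2$,

$$U(T_1+r)\le G/4+C\epsilon^{-2}e^{-r/\epsilon}G\le(1/4+Ce^{-r})G.$$

This is at most $G/2$ once $r$ exceeds an absolute constant. Then $V\le G/2-\Psi=V_0-G/2$. ■

The remaining case is one of small integral gain. As with the passivity argument of [4], a common Lyapunov function is available.

**Lemma 5.** *Let $\epsilon>1$, $a=1/\epsilon$ and $\tilde V(y,p)=\max_\zeta[\frac a2|\zeta-y|^2-\ell(\zeta,p)]$. Then $\tilde V$ is positive definite and radially unbounded. Along (2), $\dot{\tilde V}<0$ except at equilibria.*

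*Proof:* Taking $\zeta=0$ and $\zeta=\hat y(p)$ gives $\tilde V\ge\max\{\frac a2|y|^2,-q(p)\}$, and $\tilde V(0,0)=0$. The maximand is strongly concave, so $\tilde V$ is $C^1$. Its maximizer satisfies $\nabla\phi(\zeta)+p=a(\zeta-y)$. Hence

$$\dot{\tilde V}=a(y-\zeta)^T\dot y-\zeta^T\dot p=-a(y-\zeta)^T(\nabla\phi(y)+p)-y^TAy\le-a(1-a)|y-\zeta|^2-y^TAy.$$

The last expression vanishes only if $Ay=0$ and $y=\zeta$. In that case $\nabla\phi(y)+p=0$. ■

### C. Convergence for Dynamic Topologies

Let $\Lambda$ bound the Laplacian eigenvalues of all graphs used. Either $N$ or twice the largest degree will do.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold and that the dwell time is at least*

$$\tau_0=\frac1\alpha\left[C_0+\min\left\{W\Big(\frac{k_I}{k_P\alpha}\Big),\ \log\Big(1+\frac{k_I\Lambda}{\alpha^2}\Big)\right\}\right].$$

*Then every solution of (1) satisfies $x_i\to x^*$ and $\nu_i\to-k_G\nabla f_i(x^*)$ for all $i$.*

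*Proof:* Let $T_0=\alpha\tau_0$ and $X=(y,p)$. Take $F=V$ if $\epsilon\le1$, and $F=\tilde V$ otherwise. For each graph there is a continuous $g_A\ge0$, vanishing only at equilibria of that graph, such that

$$F(X(t))\le F(X(0))-g_A(X(0))\qquad(t\ge T_0)$$

while the graph is held. For $\epsilon\le1$, Lemmas 1 and 4 allow $g_A=\rho^2/16$. For $\epsilon>1$, Lemma 5 allows $g_A$ to be the decrease of $\tilde V$ over time $T_0$.

Divide time into intervals, with lengths in $[T_0,2T_0]$, on which the graph is constant. Denote their initial states by $X_k$ and their matrices by $A_k$. Then $X_k$ is bounded and $g_{A_k}(X_k)\to0$.

Let $X^\circ=(y^\circ,p^\circ)$ be a cluster point. There are finitely many graphs, so $X^\circ$ is an equilibrium of one of them. Thus $\nabla\phi(y^\circ)+p^\circ=0$. Let $\mathcal S$ be the set of graphs with $Ay^\circ=0$. For these graphs, $X-X^\circ$ solves (2) with $\phi$ replaced by

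$$\phi^\circ(u)=\phi(y^\circ+u)-\phi(y^\circ)-\nabla\phi(y^\circ)^Tu.$$

Let $F^\circ$ be the corresponding Lyapunov function, centered at $X^\circ$. Then $F^\circ(X_{k+1})\le F^\circ(X_k)$ whenever the $k$th graph belongs to $\mathcal S$.

For the graphs outside $\mathcal S$, $g_A$ is bounded below by a positive constant on $\{F^\circ\le\delta\}$ when $\delta$ is small. For large $k$, therefore, $F^\circ(X_k)\le\delta$ implies that the $k$th graph is in $\mathcal S$ and that $F^\circ(X_{k+1})\le\delta$. As $\delta$ can be arbitrarily small, $X_k\to X^\circ$ and all recurring graphs lie in $\mathcal S$.

By Assumption 3, $y^\circ=\mathbf 1\otimes c$ for some $c\in\mathbb R^n$. Since $\sum_ip_i^\circ=0$, it follows that $\sum_i\nabla f_i(x^*+c)=0$. Hence $c=0$ and $X^\circ=0$. The intervals have bounded length, so continuous dependence on initial data gives $X(t)\to0$. ■

Connectivity and an upper bound on curvature are needed only to obtain a rate.

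**Corollary 1.** *In Theorem 1, suppose also that $k_I\ge k_P\alpha$, that $\nabla^2f_i\preceq\bar mI$, and that every graph has algebraic connectivity at least $\lambda_2>0$. Over each constant-topology interval of length at least $\tau_0$, $V$ is multiplied by at most*

$$1-\frac1{8(1+\kappa)},\qquad\kappa=\frac{k_G^2m\bar m}{k_I\lambda_2}.$$

*Proof:* Since $J(\bar w(0))\ge p_0^T\bar y_0$, Lemma 1 gives $V_0=G-\Psi\le2G-p_0^T\bar y_0$. The vector $p_0$ lies in the range of $A$, whose nonzero eigenvalues are at least $k_I\lambda_2/\alpha^2$. Moreover, $|p_0|^2\le2(\bar m/m)V_0$ and $|B\bar y_0|^2\le\rho^2/4\le2G$. Thus

$$|p_0^T\bar y_0|\le2\sqrt{\kappa V_0G}\le V_0/2+2\kappa G.$$

It follows that $V_0\le4(1+\kappa)G$, and Lemma 4 applies. ■

## IV. Sharpness of the Dwell Time

This section shows that both terms in the minimum of Theorem 1 are of the right size. The construction alternates two graphs. The first turns disagreement into a large integrator value. The second is so sparse that the integrators barely move while they recreate the disagreement.

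**Theorem 2.** *Let $n=1$ and $f_i(x)=mx^2/2$, and fix the gains. Suppose that either*

*(a) $k_P>0$, $W(1/\epsilon)\ge5$ and $T=W(1/\epsilon)-4$, or*

*(b) $k_P=0$ and $T=\log\big(k_IN/(25\alpha^2)\big)$.*

*For all sufficiently large $N$, there is a periodic topology with dwell time $T/\alpha$ under which (1) has an unbounded solution with $\nu(0)=0$. It alternates between two connected graphs and switches twice per period. Its period is at least $cN^2$, where $c>0$ depends only on $m$ and the gains.*

*Proof:* Place the agents on a ring. For $1\le r<N/2$, let $\mathcal G_r$ join agents at cyclic distance at most $r$. The vector $u_j=\cos(2\pi j/N)$ is an eigenvector of each of these Laplacians, with eigenvalue

$$\sum_{l=1}^r4\sin^2(\pi l/N)\ge\frac{16r^3}{3N^2}.$$

The sum passes any fixed level at $r=O(N^{2/3})$, with increments $O(N^{-2/3})$. For large $N$, it therefore visits any prescribed open interval in $(0,\infty)$. The vector $u$ is also an eigenvector of the complete graph, with eigenvalue $N$.

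Consequently there is a connected first graph for which the eigenvalue $\lambda$ of $A$ along $u$ satisfies

$$25e^T\le\lambda\le26e^T,\qquad\epsilon\lambda T\le1.$$

In case (a), take a suitable $\mathcal G_r$. The last inequality holds because $26\epsilon Te^T\le26e^{-4}<1$. In case (b), take the complete graph. In both cases $T\ge1$ for large $N$, so $\lambda>67$.

Along $u$, (2) reduces to $\dot y=-by-p$, $\dot p=\lambda y$, where $b=1+\epsilon\lambda\le2$. Let $E_\lambda(t)$ be its transition matrix, and put $\omega=\sqrt{\lambda-b^2/4}>\pi$. Choose $t\in[T,T+1]$ with $\cos\omega t=0$. Then

$$E:=E_\lambda(t)=\pm\frac{e^{-bt/2}}\omega\begin{pmatrix}-b/2&-1\\\lambda&b/2\end{pmatrix}.$$

All entries of $E$ have modulus at most $6$. Since $bt\le T+3$,

$$|E_{21}|\ge|E_{22}-E_{21}|\ge e^{-(T+3)/2}\frac{\lambda-1}{\sqrt\lambda}\ge5e^{-3/2}\cdot\frac{66}{67}\ge1.09.$$

Let

$$\Pi=\lim_{s\to\infty}E_0(s)=\begin{pmatrix}0&-1\\0&1\end{pmatrix}.$$

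The matrix $\Pi E$ has eigenvalues $0$ and $E_{22}-E_{21}$, and the latter has left eigenvector $(E_{21},E_{22})$. The bounds above confine $E$ to a fixed compact set. Hence there is an absolute $\delta_0>0$ such that, whenever $\|\Pi'-\Pi\|\le\delta_0$, the matrix $\Pi'E$ has an eigenvalue of modulus greater than one whose left eigenvector has a nonzero first entry.

The second graph is the cycle $\mathcal G_1$, with eigenvalue $\lambda'=4k_I\alpha^{-2}\sin^2(\pi/N)$. Hold it for time $s=\delta/((1+\epsilon)\lambda')$, which is of order $N^2$ for fixed $\delta>0$. The generators of $E_{\lambda'}$ and $E_0$ differ by at most $(1+\epsilon)\lambda'$ in norm, and $\|E_0(\cdot)\|\le2$. Grönwall's inequality gives

$$\|E_{\lambda'}(s)-\Pi\|\le2(e^{2\delta}-1)+2e^{-s}.$$

For a small absolute $\delta$ and large $N$, the right side is at most $\delta_0$, and $s\ge T$. The solution starting at $(y,p)=(u,0)$ is then unbounded. Here $\nu=\alpha p$, so $\nu(0)=0$. ■

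Define $\tau^*$ as the infimum of the dwell times which guarantee convergence for all $N$ and $n$ under Assumptions 1–3, with $m$ and the gains fixed. Define $\tau_N^*$ in the same way with $N$ fixed. Theorems 1 and 2 combine as follows.

**Corollary 2.** *For all $m,k_G,k_P,k_I>0$,*

$$W\Big(\frac{k_I}{k_Pk_Gm}\Big)-5\ \le\ k_Gm\,\tau^*\ \le\ W\Big(\frac{k_I}{k_Pk_Gm}\Big)+C_0.$$

*For $k_P=0$ and all sufficiently large $N$,*

$$\left|k_Gm\,\tau^*_N-\log\frac{k_IN}{(k_Gm)^2}\right|\le C.$$

The proportional term is thus what makes a size-independent dwell time possible. Strong convexity cannot simply be dropped, since $\tau^*\to\infty$ as $m\to0$.

The topologies in Theorem 2 also have average dwell time at least $cN^2/2$ in the sense of [5], with chatter bound two. Under the gain condition in (a), a fixed minimum spacing between switches therefore protects every network, while an average spacing of order $N^2$ may not.

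## V. Example: Three Agents

The failure of short dwell times can be seen by hand. Take $N=3$, $f_i(x)=x^2/2$, $k_G=k_P=1$ and $k_I=100$. The vector $u=(1,0,-1)^T$ has Laplacian eigenvalue $3$ on the triangle and $1$ on the path $1$–$2$–$3$.

Start at $(z,\nu)=(u,0)$, and hold the triangle for

$$t_1=\frac{\arctan(\sqrt{296}/2)}{\sqrt{296}}\approx0.085.$$

The state becomes $(0,\sqrt{300}\,e^{-2t_1}u)$. Then hold the path for

$$t_2=\frac{\pi-\arctan\sqrt{99}}{\sqrt{99}}\approx0.168.$$

The state becomes

$$\big(-\sqrt3\,e^{-2t_1-t_2}u,\ 0\big)\approx(-1.236\,u,\ 0).$$

Repeating the two phases gives exponential divergence, although all hypotheses of [2, Theorem 3] hold. The proof given there moves the Laplacian outside a time integral, which is valid for a static graph but not across a switch. Theorem 1 restores the conclusion for strongly convex costs once the dwell time reaches $\tau_0$.

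## VI. Conclusion

For strongly convex $C^2$ costs on undirected networks whose recurring graphs are jointly connected, index-free PI optimization with any positive gains converges under a dwell time that depends only on the gains and the convexity modulus. The proof compares each trajectory with a slowly moving one and shows that the damage done by a switch is repaired in a time independent of the network. Alternating two ring graphs shows that this time is optimal up to an absolute multiple of $1/(k_Gm)$. The constant $C_0$ has not been evaluated, and the argument relies on the symmetry of the Laplacian, so directed networks are not covered.

## References

[1] G. Droge, H. Kawashima, and M. Egerstedt, "Continuous-time proportional-integral distributed optimization for networked systems," *Journal of Control and Decision*, 2014. arXiv:1309.6613.

[2] G. Droge and M. Egerstedt, "Proportional integral distributed optimization for dynamic network topologies," in *American Control Conference*, 2014.

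[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015. arXiv:1401.4432.

[4] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 66, 2021. arXiv:1905.03468.

[5] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *IEEE Conference on Decision and Control*, 1999.

[6] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Mathematical Programming*, vol. 162, 2017.

[7] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks, I," *Quarterly of Applied Mathematics*, vol. 22, 1964.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, 1968.
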